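# An iteration-complexity bound for the MTY predictor-corrector algorithm in terms of rank and number of scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Mizuno–Todd–Ye predictor-corrector (MTY P-C) algorithm on a strictly feasible primal-dual pair of linear programs with an $m\times n$ constraint matrix $A$ of rank $m<n$. Let $r=\min\{m,n-m\}$. Monteiro and Tsuchiya proved that, from a well-centered point, the algorithm divides the duality gap by $e^\Lambda$ in $\mathcal O(\min\{n^2\log\Lambda,\Lambda\}+n^{3.5}\log(\bar\chi_A^*+n))$ iterations, where $\bar\chi^*_A$ is a scaling-invariant condition number. We improve both terms, obtaining

$$\mathcal O\Big((n+r^2)\log\Big(1+\frac{\Lambda}{n+r^2}\Big)+\sqrt{nr(n+r^2)}\,\log(\bar\chi_A^*+n)\Big).$$

For $m\le\sqrt n$, the coefficient of $\log\Lambda$ is optimal up to a constant. This bound is a special case of one in which $\log\bar\chi_A^*$ is replaced by a count of the orders of magnitude that occur among products of two tableau entries of $A$. The count can stay bounded while $\bar\chi_A^*$ tends to infinity. In particular, $n^{\mathcal O(k)}(\log 2U+\log(1+\Lambda))$ iterations suffice when $A$ is an integer matrix with entries bounded by $U$, plus any real matrix that has rank at most $k$ or at most $k$ distinct entries.

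**Key words.** interior-point algorithms, predictor-corrector, central path, condition number, covering number, curvature integral, linear programming

**AMS subject classifications.** 65K05, 68Q25, 90C05, 90C51, 90C60

## 1. Introduction

This paper concerns the linear programming (LP) problem

$$\min\{c^Tx: Ax=b,\ x\ge0\}\tag{1.1}$$

and its dual

$$\max\{b^Ty: A^Ty+s=c,\ s\ge 0\},\tag{1.2}$$

with real data $A\in\Re^{m\times n}$, $b\in\Re^m$, $c\in\Re^n$, and $1\le m<n$. We write $r\equiv\min\{m,n-m\}$.

The MTY P-C algorithm [12] lowers the normalized duality gap from $\mu_0$ to $\eta$ in $\mathcal O(\sqrt n\Lambda)$ iterations, where $\Lambda\equiv\log(\mu_0/\eta)$. Vavasis and Ye [18] added layered least squares steps to it and obtained the bound $\mathcal O(n^{3.5}\log(\bar\chi_A+n))$, in which $\bar\chi_A$ is a condition number of $A$ alone. Their analysis rests on the fact that the central path has $\mathcal O(n^2)$ crossover events. Monteiro and Tsuchiya [13, Theorem 2.6] used these events to show that the unmodified MTY P-C algorithm needs only

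$$\mathcal O\big(\min\{n^2\log\Lambda,\Lambda\}+n^{3.5}\log(\bar\chi_A^*+n)\big)\tag{1.3}$$

iterations, where $\bar\chi_A^*$ is the infimum of $\bar\chi_{AD}$ over positive diagonal matrices $D$. In [14] they bounded the curvature integral of Sonnevend, Stoer, and Zhao [17] by the second term of (1.3).

Later progress came through stronger predictor steps, which remove the dependence on $\Lambda$. Lan, Monteiro, and Tsuchiya [10] introduced trust-region steps. Dadush, Huiberts, Natura, and Végh [5] related $\bar\chi_A^*$ to circuit ratios and reached $\mathcal O(n^{2.5}\log n\log(\bar\chi_A^*+n))$ iterations. Allamigeon et al. [2] gave a method governed by the straight line complexity of the path. With the circuit estimates of Dadush et al. [6], their method takes $\mathcal O(n^{1.5}r\log(\bar\chi_A^*+n))$ iterations. Dadush, Ma, Natura, and Végh [8] showed that the trust-region method is optimal up to a constant in the 2-norm neighborhood. Strongly polynomial LP algorithms have recently been announced (see [20]), but methods that follow the central path need exponentially many iterations in the worst case [1].

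We return to the unmodified MTY P-C algorithm and improve (1.3) in two directions.

The first concerns the dimensions. We replace $n^2$ by $n+r^2$ and $n^{3.5}$ by $\sqrt{nr(n+r^2)}$. The first coefficient is optimal when $m\le\sqrt n$. The second is smaller than the coefficient $n^{1.5}r$ above by a factor $\Omega(\sqrt n)$, although our bound keeps a term in $\Lambda$. For a network matrix with $n=\Theta(m^2)$ arcs, we obtain $\mathcal O(n\log(1+\Lambda)+n^{1.25}\log n)$ iterations.

The second concerns the condition number. The quantity $\log\bar\chi^*_A$ measures the *range* of magnitudes in the simplex tableaux of $A$. We show that it suffices to *count* magnitudes, and we do so through a scaling-invariant covering number $\omega_A$. This gives bounds polynomial in $n$ and $\log\Lambda$ on classes where $\bar\chi_A^*$ is unbounded. Two examples are network problems with a fixed number of arbitrary real side constraints, and matrices with entries in $\{0,\pm1,\pm\vartheta\}$ for an arbitrary real $\vartheta$.

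The number $n+r^2$ has a geometric meaning. Suppose that $r=m$. Near a bend of the path, some primal variable is falling quickly past a level determined by one of the at most $m$ positive components of an optimal vertex. Either the corresponding dual constraint then becomes negligible for good, which happens at most $n$ times, or a volume attached to that component shrinks. The volume has only $m$ Gram–Schmidt factors, and each factor is confined to $\omega_A$ scales. Crossover events are not used.

Several ingredients come from earlier work. The distinction between variables that stay constant and variables that fall with the gap is the polarization of [2]. Describing the path through an optimal solution and circuit ratios follows [5, 6]. It is also known that straight line complexity is small when the nonzero entries of basic solutions lie in suitably bounded intervals; see the introduction of [7]. The link between step lengths and curvature is due to [17, 19]. Other tools are credited where they appear.

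Section 2 defines $\omega_A$, recalls the algorithm, and states the main theorem. Section 3 develops the tools, and section 4 proves the theorem. Section 5 gives consequences and a lower bound. Section 6 lists some remaining questions.

We write $\mathbf 1$ for the vector of ones and $\|\cdot\|$ for the Euclidean norm. Products, quotients, and roots of vectors are taken componentwise, and $\log$ is the natural logarithm. For $X\subseteq\Re$, $|X|$ is its Lebesgue measure and $\operatorname{cov}(X,\ell)$ is the least number of closed intervals of length $\ell$ that cover it. The distance to the empty set is $\infty$. Constants in $\mathcal O(\cdot)$ depend only on the neighborhood opening $\beta$.

## 2. The problem, the algorithm, and the main result

This section fixes the setting and states the new bound.

### 2.1. The central path and its 2-norm neighborhood

We assume the following throughout.

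**A.1.** Both (1.1) and (1.2) have strictly feasible solutions.

**A.2.** The matrix $A$ has rank $m$.

For a strictly feasible $w=(x,y,s)$, put

$$\mu(w)\equiv x^Ts/n,\qquad t(w)\equiv-\log\mu(w),\qquad v(w)\equiv xs/\mu(w).$$

We call $t(w)$ the *time* of $w$. Fix $\beta\in(0,1/4]$. The neighborhood $\mathcal N(\beta)$ consists of the strictly feasible points with $\|v(w)-\mathbf 1\|\le\beta$.

For each $v>0$ with $\mathbf 1^Tv=n$, the equation $xs=e^{-t}v$ has a unique strictly feasible solution, which is smooth in $t\in\Re$ [11]. We call this curve the *$v$-weighted path*. If one of its points lies in $\mathcal N(\beta)$, then all do. The choice $v=\mathbf 1$ gives the central path $w(t)=(x(t),y(t),s(t))$.

Let $p=p(w)$ and $q=q(w)$ be the unique vectors with

$$p+q=\mathbf 1,\qquad xp\in\operatorname{Ker}(A),\qquad sq\in\operatorname{Im}(A^T).\tag{2.1}$$

The affine scaling direction at $w$ is $\Delta x=-xp$, $\Delta s=-sq$. Differentiating $xs=e^{-t}v$ shows that $p=-\dot x/x$ and $q=-\dot s/s$ along every weighted path. Orthogonality of the two subspaces in (2.1) gives

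$$\sum_i v_ip_iq_i=0,\qquad \sum_i v_i(p_i^2+q_i^2)=n.\tag{2.2}$$

Finally, set $\theta(w)\equiv\|p(w)q(w)\|$ and $\theta(t)\equiv\theta(w(t))$.

### 2.2. The condition number and the scale number

A *basis* is a set $B$ of $m$ indices such that $A_B$ is nonsingular. Its *tableau* $H^B$ is the $n\times n$ matrix whose rows indexed by $B$ form $A_B^{-1}A$ and whose other rows vanish. We use the known formula $\bar\chi_A=\max_B\|H^B\|$; see [13, Proposition 2.1].

If $i\ne j$ and $H^B_{ij}\ne0$, then $i\in B$, $j\notin B$, and $B'=(B\setminus\{i\})\cup\{j\}$ is a basis. By Cramer's rule,

$$|H^B_{ij}|=|\det A_{B'}|/|\det A_B|=1/|H^{B'}_{ji}|.\tag{2.3}$$

Define the finite sets $\Gamma_{ii}\equiv\{0\}$ and

$$\Gamma_{ij}\equiv\{\log|H^B_{ij}|: B\text{ a basis},\ H^B_{ij}\neq0\}\quad(i\ne j),\qquad \Gamma^{(2)}_{kj}\equiv\bigcup_{i=1}^n(\Gamma_{ki}+\Gamma_{ij}).$$

Observe that $\Gamma_{kj}\subseteq\Gamma^{(2)}_{kj}$.

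**Definition.** The *scale number* of $A$ at resolution $\ell>0$ is

$$\omega_A(\ell)\equiv\max_{k,j}\operatorname{cov}(\Gamma^{(2)}_{kj},\ell).$$

**Proposition 2.1.** *The function $\omega_A$ is nonincreasing and has the following properties:*

(a) *$\omega_{AD}=\omega_A$ for every positive diagonal matrix $D$;*

(b) *$1\le\omega_A(\ell)\le\min\{1+4(\log\bar\chi_A^*)/\ell,\ n4^n\}$;*

(c) *$\omega_F=\omega_A$ if the rows of $F$ form a basis of $\operatorname{Ker}(A)$.*

*Proof.* Monotonicity is clear. Passing to $AD$ translates $\Gamma_{ij}$ and $\Gamma^{(2)}_{ij}$ by $\log(D_{jj}/D_{ii})$, which gives (a).

By (2.3), the nonzero tableau entries of $AD$ have absolute values in $[1/\bar\chi_{AD},\bar\chi_{AD}]$. So the diameter of $\Gamma^{(2)}_{kj}$, which does not depend on $D$, is at most $4\log\bar\chi_A^*$. Also, each $\Gamma_{ij}$ has at most $2^n$ elements, and $0\in\Gamma^{(2)}_{jj}$. This proves (b).

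The bases of $F$ are the complements $N$ of the bases $B$ of $A$, and $F_N^{-1}F_B=-(A_B^{-1}A_N)^T$. Thus $\Gamma_{ij}$ for $F$ equals $\Gamma_{ji}$ for $A$, and (c) follows. ∎

*Example.* Let $A$ have columns $(1,0)^T,(0,1)^T,(1,1)^T,(1,\vartheta)^T$, with $\vartheta>2$. Then $\Gamma_{14}=\{0,\log(\vartheta-1)\}$, so $\bar\chi_A^*\ge\sqrt{\vartheta-1}$. In contrast, $\omega_A$ is bounded independently of $\vartheta$.

### 2.3. The P-C iteration and the new bound

An iteration of the MTY P-C algorithm starts at $w\in\mathcal N(\beta)$. The predictor takes the longest step $\alpha\le1$ along the affine scaling direction that stays in $\mathcal N(2\beta)$. The corrector then takes one full Newton step toward the central point with the same gap, producing $w^+$. If $\alpha=1$, the predictor point is optimal, and we treat it as a last iterate with gap zero.

We need the following standard facts from [12]; see also [13, Propositions 2.3 and 2.4] and the proof of the former. We have $\mu(w^+)=(1-\alpha)\mu(w)$, and $w^+\in\mathcal N(\beta)$ if $\alpha<1$. Moreover,

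$$\alpha\ge \frac{2}{1+\sqrt{1+4\chi/\beta}},\qquad\text{where }\chi=\|\Delta x\Delta s\|/\mu(w).$$

**Proposition 2.2.** *The progress $h\equiv t(w^+)-t(w)$ satisfies*

$$\theta(w)\ge\frac\beta2e^{-h},\qquad h\ge\frac{\sqrt\beta}{2\sqrt{1+\theta(w)}}.\tag{2.4}$$

*Proof.* The bound on $\alpha$ says that $\chi\alpha^2\ge\beta(1-\alpha)$. Since $\chi=\|vpq\|\le2\theta(w)$ and $1-\alpha=e^{-h}$, the first inequality follows. For the second, use $h\ge\alpha$ and note that either $\alpha\ge1/2$ or $4\theta(w)\alpha^2\ge\beta$. ∎

To state the main result, define

$$\ell_0\equiv2\log(8n/\beta),\qquad K(\ell)\equiv n+r^2\omega_A(\ell),\qquad \Psi_A\equiv\ell_0\sqrt{nr\,\omega_A(\ell_0)K(\ell_0)}.$$

**Theorem 2.3.** *Assume A.1 and A.2. Let $\beta\in(0,1/4]$, $w^0\in\mathcal N(\beta)$, $0<\eta<\mu_0\equiv\mu(w^0)$, and $\Lambda=\log(\mu_0/\eta)$. Started from $w^0$, the MTY P-C algorithm reaches a normalized duality gap of at most $\eta$ within*

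$$\mathcal O\Big(\Psi_A+\sum_{\nu=0}^\infty\min\Big\{K(2^\nu\ell_0),\ \frac{\Lambda}{2^\nu\ell_0}\Big\}\Big)\tag{2.5}$$

*iterations. In particular, the number of iterations is*

$$\mathcal O\Big((n+r^2)\log\Big(1+\frac\Lambda{n+r^2}\Big)+\sqrt{nr(n+r^2)}\,\log(\bar\chi_A^*+n)\Big).\tag{2.6}$$

Both bounds are invariant under column scaling. The first term of (2.6) is at most $\min\{\Lambda,(n+r^2)\log(1+\Lambda)\}$, so (2.6) implies (1.3). The classical bound $\mathcal O(\sqrt n\Lambda)$ remains available when it is smaller.

It suffices to prove the theorem when $m=r$. Indeed, take $F$ as in Proposition 2.1(c) and any $\bar x$ with $A\bar x=b$. The pair of problems with data $(F,Fc,\bar x)$ is the original pair with $x$ and $s$ exchanged. This exchange preserves the neighborhoods, the algorithm, $\theta$, and the scale number.

## 3. Basic tools

Subsection 3.1 compares points of $\mathcal N(\beta)$ with the central path. Subsection 3.2 gives two necessary conditions for a component of $q$ to be appreciable. Subsection 3.3 contains the volume argument.

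### 3.1. Estimates near the central path

The estimates in this subsection are of a familiar kind; compare [18, 19]. We prove them with the constants needed later.

**Lemma 3.1.**

(a) *If $w\in\mathcal N(\beta)$ and $t=t(w)$, then $\|x/x(t)-\mathbf 1\|\le0.3$ and $\|s/s(t)-\mathbf 1\|\le0.3$.*

(b) *If $t\le t'$, then $\|x(t')/x(t)\|_1+\|s(t')/s(t)\|_1\le2n$.*

*Proof.* (a) Put $a=x/x(t)$ and $a'=s/s(t)$. Then $aa'=v$, and $a-\mathbf 1$ is orthogonal to $a'-\mathbf 1$. Hence $\mathbf 1^T(a+a')=2n$. Let $\epsilon=\|\sqrt v-\mathbf 1\|\le\beta/(1+\sqrt{3/4})<0.134$. The nonnegative vector $a+a'-2\sqrt v$ has 1-norm $2n-2\cdot\mathbf 1^T\sqrt v=\epsilon^2$. Therefore

$$\|(a-\mathbf 1)+(a'-\mathbf 1)\|\le\epsilon^2+2\epsilon<0.3,$$

and orthogonality gives the claim.

(b) Expanding $(x(t)-x(t'))^T(s(t)-s(t'))=0$ gives $x(t')^Ts(t)+x(t)^Ts(t')\le2ne^{-t}$. Divide by $e^{-t}$. ∎

**Lemma 3.2.** *Consecutive iterates $w,w^+\in\mathcal N(\beta)$ of the MTY P-C algorithm satisfy*

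$$\int_{t(w)}^{t(w^+)}\sqrt{1+\theta(\tau)}\,d\tau\ge\log\big(1+\sqrt{\beta/68}\big).$$

*Proof.* Let $t=t(w)$, and keep $a,a'$ from the preceding proof. We first compare $\theta(w)$ with $\theta(t)$. Let $\hat p,\hat q$ be the vectors (2.1) at $w(t)$. Since $\hat p+\hat q=\mathbf 1$, their $\infty$-norms are at most $\gamma\equiv1+\sqrt{\theta(t)}$. Put

$$d=p-\hat p=\hat q-q,\qquad f=(a-\mathbf 1)\hat p,\qquad f'=(a'-\mathbf 1)\hat q.$$

By (2.1), the vectors $ap-\hat p=ad+f$ and $a'q-\hat q=-a'd+f'$ are orthogonal. Lemma 3.1(a) then yields

$$0.75\|d\|^2\le\sum_iv_id_i^2=(ad)^Tf'-(a'd)^Tf+f^Tf'\le0.78\gamma\|d\|+0.09\gamma^2.$$

Thus $\|d\|\le2\gamma$. From $pq=\hat p\hat q+d(\hat q-\hat p)-d^2$ we get

$$1+\theta(w)\le1+\theta(t)+8\gamma^2\le17(1+\theta(t)).\tag{3.1}$$

Next we work on the central path. Differentiating the last two relations in (2.1) and adding the undifferentiated ones gives

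$$x(\dot p+pq)\in\operatorname{Ker}(A),\qquad s(-\dot p+pq)\in\operatorname{Im}(A^T).$$

These vectors are orthogonal, so $\|\dot p\|=\theta$. Since $(q_i-p_i)^2=1-4p_iq_i$, the locally Lipschitz function $\theta$ satisfies, almost everywhere,

$$|\dot\theta|\le\|\dot p(q-p)\|\le\theta\sqrt{1+4\theta}\le2(1+\theta)^{3/2}.$$

Hence $g\equiv(1+\theta)^{-1/2}$ is 1-Lipschitz. The integral in the lemma is therefore at least $\log(1+h/g(t))$, where $h=t(w^+)-t$. By (2.4) and (3.1), $h/g(t)\ge\sqrt{\beta/68}$. ∎

### 3.2. Two bounds on the affine scaling direction

Fix an optimal basic solution $x^*$ of (1.1). Its support $S$ has at most $m$ elements. Define the set of *levels* of variable $i$ by

$$\Xi_i\equiv\bigcup_{j\in S}(\log x_j^*+\Gamma_{ij}).$$

The next lemma shows that $q_i$ is small unless $\log x_i$ is near one of these levels.

**Lemma 3.3.** *If $w\in\mathcal N(\beta)$ and $t=t(w)$, then for every $i$,*

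$$|q_i(w)|\le5n^2\exp\big(-\operatorname{dist}(\log x_i(t),\Xi_i)\big).$$

*Proof.* Let $d=x/s$ and $D=\operatorname{Diag}(d)$. By (2.1), $A(xq)=b$ and $D^{-1}(xq)\in\operatorname{Im}(A^T)$. Hence

$$xq=DA^T(ADA^T)^{-1}Ax^*.\tag{3.2}$$

We use the classical representation of a weighted projection as an average of tableaux (see [4]):

$$DA^T(ADA^T)^{-1}A=\sum_B\lambda_BH^B,\qquad \lambda_B=\frac{(\det A_B)^2\prod_{k\in B}d_k}{\det(ADA^T)},\qquad\sum_B\lambda_B=1.$$

Regard $B$ as random with law $\lambda$, and put $Y_j=H^B_{ij}x_j^*/x_i$. Then $q_i=\sum_{j\in S}\mathbb E\,Y_j$.

The second moments follow from a basis exchange, as in the analysis of volume sampling [3]. If $i\ne j$ and $H_{ij}^B\ne0$, then (2.3) gives $\lambda_B(H^B_{ij})^2=\lambda_{B'}d_i/d_j$. The map $B\mapsto B'$ is injective, so $\mathbb E(H^B_{ij})^2\le d_i/d_j$. This also holds for $i=j$, because $H^B_{ii}\in\{0,1\}$. Consequently, with $\mu=\mu(w)$,

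$$(\mathbb E\,Y_j^2)^{1/2}\le\frac{x_j^*s_j}{\sqrt{x_is_i\,x_js_j}}\le\frac{4x_j^*s_j}{3\mu}.$$

Optimality of $x^*$ implies $s^Tx^*\le s^Tx=n\mu$. Thus $\sum_{j\in S}\mathbb E\,Y_j^2\le16n^2/9$.

If $\Xi_i$ is empty, all the $Y_j$ vanish and $q_i=0$. Otherwise let $\delta=\operatorname{dist}(\log x_i,\Xi_i)$. Each value of $|Y_j|$ is at most $e^{-\delta}$ or at least $e^\delta$. In both cases $|Y_j|\le e^{-\delta}(1+Y_j^2)$. It follows that

$$|q_i|\le e^{-\delta}(m+16n^2/9)\le3n^2e^{-\delta}.$$

By Lemma 3.1(a), replacing $x_i$ with $x_i(t)$ costs a factor of at most $1/0.7$. ∎

The second bound involves the square root of the leverage score of column $i$ on the central path:

$$\rho_i(t)\equiv\max\{x_i(t)|u_i|: u\in\operatorname{Im}(A^T),\ \|x(t)u\|\le1\}\in[0,1].$$

**Lemma 3.4.**

(a) *If $w\in\mathcal N(\beta)$, then $|q_i(w)|\le3\sqrt n\,\rho_i(t(w))$.*

(b) *If $t\le t'$, then $\rho_i(t')\le6n\rho_i(t)$.*

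*Proof.* Since $x(t)$ is proportional to $1/s(t)$, the number $\rho_i(t)$ is the least constant such that

$$|u_i|/s_i(t)\le\rho_i(t)\|u/s(t)\|\qquad\text{for all }u\in\operatorname{Im}(A^T).\tag{3.3}$$

For (a), take $t=t(w)$ and $u=sq$. Lemma 3.1(a) and (2.2) give $0.7|q_i|\le1.3\rho_i(t)\sqrt{4n/3}$.

For (b), we may assume that $\rho_i(t)<1/(6n)$. Taking $u=s(t')-s(t)$ in (3.3) and using Lemma 3.1(b), we find $|s_i(t')/s_i(t)-1|\le3n\rho_i(t)<1/2$. So every $u\in\operatorname{Im}(A^T)$ satisfies

$$|u_i|/s_i(t')\le2\rho_i(t)\|u/s(t)\|\le4n\rho_i(t)\|u/s(t')\|.\qquad∎$$

### 3.3. Decreasing sequences of seminorms

The following lemma depends only on $A$. It limits how often a seminorm whose weights come from tableau entries can shrink substantially in some direction.

**Lemma 3.5.** *Fix an index $j$, a real number $\xi$, and $\ell\ge\log n$. Let $z^1\ge z^2\ge\dots\ge z^{Q+1}\ge0$ be vectors in $\Re^n$ with $\log z^a_i\in\xi+\Gamma_{ij}$ whenever $z_i^a>0$. Suppose that for each $a\le Q$, some $u\in\operatorname{Im}(A^T)$ satisfies*

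$$\|z^au\|>e^\ell\|z^{a+1}u\|.\tag{3.4}$$

*Then $Q\le5m\,\omega_A(\ell)$.*

*Proof.* Number the columns so that $\{1,\dots,m\}$ is a basis. Then $u_1,\dots,u_m$ are coordinates on $\operatorname{Im}(A^T)$. Let $G_a$ be the matrix of the quadratic form $\|z^au\|^2$ in these coordinates, so that $G_a\succeq G_{a+1}\succeq0$. Its Gram–Schmidt lengths are

$$g_k(a)\equiv\min\{\|z^au\|: u\in\operatorname{Im}(A^T),\ u_k=1,\ u_{k+1}=\dots=u_m=0\},\qquad k=1,\dots,m.$$

They are nonincreasing in $a$. The set $P_a\equiv\{k:g_k(a)>0\}$ has $\operatorname{rank}G_a$ elements, and

$$\prod_{k\in P_a}g_k(a)^2=\det (G_a)_{P_aP_a}.$$

We first show that

$$\operatorname{dist}\big(\log g_k(a),\ \xi+\Gamma^{(2)}_{kj}\big)\le\ell\qquad\text{for }k\in P_a.\tag{3.5}$$

Let $u$ attain $g_k(a)$. By the conformal decomposition theorem [16], $u$ is a sum of elementary vectors of $\operatorname{Im}(A^T)$, that is, nonzero vectors of minimal support, whose nonzero components have the same signs as those of $u$. The summands vanish in positions $k+1,\dots,m$. Their $k$th components are nonnegative and add up to 1. After multiplication by $z^a$, their 1-norms add up to $\|z^au\|_1$.

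Rescaling a suitable summand therefore gives an elementary vector $u'$ that is feasible in the definition of $g_k(a)$ and has $\|z^au'\|_1\le\|z^au\|_1$. Hence

$$g_k(a)/\sqrt n\le\|z^au'\|_\infty\le\sqrt n\,g_k(a).$$

By minimality of the support, the columns $A_i$ with $u'_i=0$ span a hyperplane. A basis of that hyperplane chosen among these columns, together with column $k$, forms a basis $B$, and $u'$ is row $k$ of $H^B$. Thus $\log\|z^au'\|_\infty\in\xi+\Gamma_{ki}+\Gamma_{ij}$ for some $i$. This proves (3.5).

Next we show that, for $a\le Q$,

$$\sum_{k\in P_a}\min\Big\{\ell,\ \log\frac{g_k(a)}{g_k(a+1)}\Big\}\ge\ell,\tag{3.6}$$

where a zero denominator gives $+\infty$. This is immediate if $P_{a+1}\ne P_a$. Otherwise write $P$ for their common value. The matrices $G_a$ and $G_{a+1}$ then have the same kernel, which is complementary to the coordinate subspace indexed by $P$. We may therefore take the vector in (3.4) from that subspace. All eigenvalues of $(G_{a+1})_{PP}^{-1}(G_a)_{PP}$ are at least 1, and the largest exceeds $e^{2\ell}$. Taking determinants gives (3.6).

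Finally, let $U_k$ be the set of points within $2\ell$ of $\xi+\Gamma^{(2)}_{kj}$. It has measure at most $5\ell\omega_A(\ell)$. Define

$$\phi(a)\equiv\sum_{k\in P_a}\big|U_k\cap(-\infty,\log g_k(a)]\big|\in[0,\,5m\ell\omega_A(\ell)].$$

By (3.5), $U_k$ contains $[\log g_k(a)-\ell,\log g_k(a)]$ for each $k\in P_a$. So (3.6) implies $\phi(a)-\phi(a+1)\ge\ell$. Summing over $a$ completes the proof. ∎

## 4. Convergence analysis of the MTY P-C algorithm

For $\ell\ge\ell_0$, call a time $t$ *$\ell$-active* if some $w\in\mathcal N(\beta)$ has $t(w)=t$ and $\theta(w)\ge e^{-\ell}$. By (2.4), an iteration that starts at any other time makes long progress.

Lemma 4.1 attaches a variable to each active time, and Lemma 4.2 uses these variables to cover the active times by few intervals. Lemma 4.3 bounds the work spent on very short steps.

In the first two lemmas we write

$$R\equiv e^\ell\ge(32n)^2,\qquad \bar t\equiv t+31\ell.$$

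Since $R\ge4096$, we have $31\ell\le R/4$.

**Lemma 4.1.** *If $t$ is $\ell$-active, there are an index $i$ and a time $\tau\in[t,\bar t\,]$ such that*

(a) *$\operatorname{dist}(\log x_i(\tau),\Xi_i)\le5\ell$;*

(b) *$\rho_i(\tau)\ge R^{-5}$ and $\rho_i(t)\ge R^{-5}$;*

(c) *$x_i(\bar t)\le R^{-27}x_i(t)$.*

*Proof.* Choose $w\in\mathcal N(\beta)$ with $t(w)=t$ and $\theta(w)\ge1/R$, and let $p,q,v$ be its vectors. Let $\tilde w(\cdot)$ be the $v$-weighted path, which passes through $w$ and lies in $\mathcal N(\beta)$. Put $\zeta=\tilde s(\bar t)/s$. Let $J$ consist of the indices $i$ with $|q_i(\tilde w(\tau))|\le R^{-4}$ for all $\tau\in[t,\bar t\,]$, and let $I$ be its complement.

For $i\in J$, integrating $q_i$ along the weighted path gives $|\log\zeta_i|\le31\ell R^{-4}\le R^{-3}/4$. Hence

$$|p_i-\zeta_i|\le|q_i|+|1-\zeta_i|\le R^{-3}\qquad(i\in J).$$

The vector $xp$ is orthogonal to $s-\tilde s(\bar t)$, so $\sum_iv_ip_i(1-\zeta_i)=0$. Subtracting the first identity in (2.2), we obtain

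$$\sum_iv_ip_i(p_i-\zeta_i)=0.$$

Suppose that $\zeta_i\le R^{-3}$ for all $i\in I$. The last two displays, the Cauchy–Schwarz inequality, and (2.2) give

$$\tfrac34\|p_I\|^2\le\sum_{i\in I}v_ip_i^2\le R^{-3}\sum_iv_i|p_i|\le nR^{-3}.$$

Then $\|p_I\|\le1/(4R)$, and

$$\theta(w)\le\|p_I\|(1+\|p_I\|)+2\sqrt nR^{-4}<1/R,$$

contrary to the choice of $w$.

Thus there are $i$ and $\tau\in[t,\bar t\,]$ with $\zeta_i>R^{-3}$ and $|q_i(\tilde w(\tau))|>R^{-4}$. Lemma 3.3 gives (a), because $5n^2\le R$. Lemma 3.4 gives $\rho_i(\tau)\ge R^{-4}/(3\sqrt n)$ and $\rho_i(t)\ge R^{-4}/(18n^{3/2})$, which imply (b). By Lemma 3.1(a), $s_i(\bar t)/s_i(t)\ge(0.7/1.3)\zeta_i\ge R^{-4}$. Since the product $x_is_i$ falls by the factor $R^{31}$ between $t$ and $\bar t$, (c) follows. ∎

We can now prove the main lemma.

**Lemma 4.2.** *For every $\ell\ge\ell_0$, the $\ell$-active times can be covered by at most $n+10m^2\omega_A(\ell)$ intervals of length $62\ell$.*

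*Proof.* It suffices to bound by this number the size of any finite set of $\ell$-active times that are pairwise at least $31\ell$ apart. A largest such set then supplies the centers of the intervals.

For each time $t$ in the set, choose $i$ and $\tau$ as in Lemma 4.1. By part (a) of that lemma, we can also choose $j\in S$ and $z>0$ with

$$\log z\in\log x_j^*+\Gamma_{ij},\qquad R^{-5}\le z/x_i(\tau)\le R^5.\tag{4.1}$$

*Case 1: $\rho_i(\bar t)<R^{-6}$.* By Lemma 3.4(b), $\rho_i(t')<R^{-5}$ for all $t'\ge\bar t$. In view of Lemma 4.1(b), the index $i$ is not chosen for any later time in the set. This case therefore occurs at most $n$ times.

*Case 2: $\rho_i(\bar t)\ge R^{-6}$.* Consider the function

$$\pi(t')\equiv\frac{z\rho_i(t')}{x_i(t')}=\max\{z|u_i|:u\in\operatorname{Im}(A^T),\ \|x(t')u\|\le1\}.$$

Lemma 3.1(b) shows that $\pi(t')\le2n\pi(t'')$ whenever $t'\le t''$. By (4.1) and Lemma 4.1(b), $R^{-10}\le\pi(\tau)\le R^5$. Together with Lemma 4.1(c) and $\rho_i(t)\le1$, these facts give

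$$\pi(t)\le R^6,\qquad\pi(\bar t)\ge R^{-11},\qquad\pi(\bar t)\ge R^{21}\pi(t).$$

Set $\Pi=R^6$ if $\pi(\bar t)\ge R^8$, and $\Pi=R^{-13}$ otherwise. Either way,

$$\pi(t)\le\Pi,\qquad\pi(\bar t)\ge R^2\Pi.\tag{4.2}$$

Divide the times in Case 2 into at most $2m$ groups according to the pair $(j,\Pi)$. Let $t_1<\dots<t_Q$ be one group, with indices $i_a$ and numbers $z_a$. For $a=1,\dots,Q+1$, define $z^a\in\Re^n$ by

$$z^a_i\equiv\max\big(\{0\}\cup\{z_{a'}:a\le a'\le Q,\ i_{a'}=i\}\big).$$

These vectors are nonincreasing in $a$. By (4.1), their entries have the form required in Lemma 3.5, with $\xi=\log x^*_j$.

Fix $a\le Q$. By (4.2), some $u\in\operatorname{Im}(A^T)$ has $\|x(\bar t_a)u\|\le1$ and $z_a|u_{i_a}|\ge R^2\Pi$. For $a'>a$ we have $t_{a'}\ge\bar t_a$, so Lemma 3.1(b) gives $\|x(t_{a'})u\|\le2n$. Applying (4.2) to $t_{a'}$ yields $z_{a'}|u_{i_{a'}}|\le2n\Pi$. Consequently,

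$$\|z^au\|\ge R^2\Pi,\qquad\|z^{a+1}u\|\le2n^{3/2}\Pi<R\Pi.$$

Thus (3.4) holds, and Lemma 3.5 gives $Q\le5m\omega_A(\ell)$. Summing over the groups finishes the proof. ∎

**Lemma 4.3.** *Every measurable set $E\subseteq\Re$ satisfies*

$$\int_E\theta(t)\,dt\le|E|+8nm\,\ell_0\,\omega_A(\ell_0).$$

*Proof.* Define

$$f_i(\xi)\equiv\min\{1,\ 10n^2e^{-\operatorname{dist}(\xi,\Xi_i)}\},\qquad V(t)\equiv\sum_{i=1}^n\int_{-\infty}^{\log x_i(t)}f_i(\xi)\,d\xi.$$

The set $\Xi_i$ is covered by $m\omega_A(\ell_0)$ intervals of length $\ell_0$. Each interval contributes at most $\ell_0+2\log(10n^2)+2\le4\ell_0$ to $\int f_i$. Hence

$$0\le V\le4nm\ell_0\omega_A(\ell_0).\tag{4.3}$$

Fix $t$, and abbreviate $f_i(\log x_i(t))$ to $f_i$. Let $I=\{i:f_i=1\}$. For $i\notin I$, Lemma 3.3 gives $|q_i|\le f_i/2<1/2$, so $p_i>0$ and $f_i-q_i\ge|q_i|$. Since $p^Tq=0$ on the central path,

$$-\dot V=\sum_if_ip_i=\sum_i(f_i-q_i)p_i\ge\|p_I\|^2+\sum_{i\notin I}|p_iq_i|\ge0.$$

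It follows that

$$\theta(t)\le\|p_I\|+\|p_I\|^2+\sum_{i\notin I}|p_iq_i|\le1-2\dot V(t).$$

Integrate over $E$, using (4.3) and the fact that $V$ is nonincreasing on all of $\Re$. ∎

*Proof of Theorem 2.3.* As explained in subsection 2.3, we may assume that $m=r$ when proving (2.5). Lemma 4.2 then covers the $\ell$-active times by at most $10K(\ell)$ intervals of length $62\ell$. Since $K(\ell_0)\le2nr\omega_A(\ell_0)$, Lemma 4.3 and the Cauchy–Schwarz inequality show that

$$|E|=\mathcal O(\ell_0K(\ell_0))\quad\Longrightarrow\quad\int_E\sqrt{1+\theta}\,dt\le\Big(|E|\int_E(1+\theta)\,dt\Big)^{1/2}=\mathcal O(\Psi_A).\tag{4.4}$$

Let $k^*$ be the first index with $\mu(w^{k^*})\le\eta$. It exists by (2.4), because (2.2) implies $\theta(w)\le n$ on $\mathcal N(\beta)$. Put $t_k=t(w^k)$ and $h_k=t_{k+1}-t_k$. We set the last iteration aside and count the indices $k\le k^*-2$, whose total progress is less than $\Lambda$. By (2.4), for every $\ell\ge\ell_0$,

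$$h_k\le\ell\quad\Longrightarrow\quad t_k\text{ is }2\ell\text{-active}.\tag{4.5}$$

First consider the iterations with $h_k\le\ell_0$, and let $E$ be the union of their intervals $[t_k,t_{k+1}]$. By (4.5), Lemma 4.2, and the monotonicity of $K$, we have $|E|=\mathcal O(\ell_0K(\ell_0))$. Lemma 3.2 and (4.4) show that there are $\mathcal O(\Psi_A)$ such iterations.

Next let $\ell=2^\nu\ell_0$, and consider the iterations with $\ell<h_k\le2\ell$. Their starting times are $4\ell$-active and more than $\ell$ apart. By Lemma 4.2, there are $\mathcal O(K(\ell))$ of them. There are also at most $\Lambda/\ell$ of them. Summing over $\nu\ge0$ proves (2.5).

To derive (2.6), suppose more generally that, for some $\omega_0\ge1$ and $\ell_1\ge0$,

$$\omega_A(\ell)\le\omega_0(1+\ell_1/\ell)\qquad\text{for all }\ell>0.\tag{4.6}$$

Put $K_0=n+r^2\omega_0$. Then $\Psi_A\le(\ell_0+\ell_1)\sqrt{nr\omega_0K_0}$, and the sum in (2.5) is at most

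$$\sum_{\nu\ge0}\min\{K_0,2^{-\nu}\Lambda\}+2r^2\omega_0\ell_1.$$

The remaining sum is $\mathcal O(K_0\log(1+\Lambda/K_0))$, and $r^2\omega_0\le\sqrt{nr\omega_0K_0}$. The number of iterations is therefore

$$\mathcal O\Big(K_0\log(1+\Lambda/K_0)+(\ell_0+\ell_1)\sqrt{nr\omega_0K_0}\Big).\tag{4.7}$$

By Proposition 2.1(b), we may take $\omega_0=1$ and $\ell_1=4\log\bar\chi_A^*$. This gives (2.6). ∎

## 5. Implications of the main result

Assumptions A.1 and A.2 remain in force in this section.

### 5.1. Matrices with few real parameters

Integer combinations of a few real numbers, with bounded coefficients, occupy only a few scales. This principle underlies the rounding method of Frank and Tardos [9] and a lemma of Goemans reported in [15]. We need the following simple version.

**Lemma 5.1.** *Let $\vartheta\in\Re^M$ and $C\ge1$. Suppose that every $m\times m$ minor of $A$ equals $a^T\vartheta$ for some $a\in\mathbb Z^M$ with $\|a\|_\infty\le C$. Then (4.6) holds with $\omega_0=M^4$ and $\ell_1=4(M+1)\log(2MC)$.*

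*Proof.* Put $G=(2MC)^{M+1}$. Let $\delta_1$ be a minor of largest absolute value. As long as possible, let $\delta_{k+1}$ be a nonzero minor of largest absolute value subject to $|\delta_{k+1}|<|\delta_k|/G$.

Suppose that this produces $M+1$ minors. By Cramer's rule, their coefficient vectors satisfy a nontrivial integer relation with multipliers bounded by $M!\,C^M$. The minors satisfy the same relation. If $k$ is the first index with a nonzero multiplier, then

$$|\delta_k|\le M\cdot M!\,C^M|\delta_k|/G<|\delta_k|,$$

which is impossible.

So the numbers $\log|\det A_B|$, over all bases $B$, lie in $M$ intervals of length $\log G$. By (2.3), each element of $\Gamma_{ij}$ is a difference of two of these numbers. Each set $\Gamma^{(2)}_{kj}$ is therefore covered by $M^4$ intervals of length $4\log G$. ∎

**Corollary 5.2.** *Let $k,U\ge1$ be integers, and let $A^0,\dots,A^k$ be integer matrices with entries of absolute value at most $U$. Suppose that either*

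(a) *$A=A^0+\vartheta_1A^1+\dots+\vartheta_kA^k$ for some real numbers $\vartheta_1,\dots,\vartheta_k$, or*

(b) *$A-A^0$ has rank at most $k$.*

*Then $\Psi_A\le n^{\mathcal O(k)}\log2U$. In the setting of Theorem 2.3, the MTY P-C algorithm needs at most*

$$n^{\mathcal O(k)}\big(\log2U+\log(1+\Lambda)\big)$$

*iterations.*

*Proof.* In case (a), each minor is an integer polynomial of degree at most $m$ in $\vartheta_1,\dots,\vartheta_k$. There are at most $(m+1)^k\le n^k$ monomials, and the coefficients are bounded by $m!((k+1)U)^m$.

In case (b), expand each minor of $A^0+(A-A^0)$ into products of complementary minors of the two summands. The result is an integer combination of 1 and the minors of $A-A^0$ of order at most $k$. There are at most $(mn+1)^k\le n^{2k}$ such numbers, and the coefficients are bounded by $m!\,U^m$.

In both cases the claims follow from Lemma 5.1 and the estimates leading to (4.7). ∎

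Case (a) applies whenever $A-A^0$ has at most $k$ distinct entries. Case (b) applies whenever $A$ differs from $A^0$ in a total of $k$ rows and columns. The magnitudes of these entries play no role.

### 5.2. Exact solutions, curvature, and other algorithms

Suppose that the data are integral, and let $L$ and $L_A$ be the input sizes of $(A,b,c)$ and $A$. By [13, Lemma 2.8 and section 5], $\log\bar\chi_A=\mathcal O(L_A)$, and the finite termination procedure of that paper returns a strictly complementary solution at every $w\in\mathcal N(\beta)$ whose gap is below a threshold $2^{-\mathcal O(L)}$. Given $w^0\in\mathcal N(\beta)$ with $\mu_0=2^{\mathcal O(L)}$, bound (2.6) therefore yields an exact solution in

$$\mathcal O\big((n+r^2)\log L+\sqrt{nr(n+r^2)}\,(L_A+\log n)\big)$$

iterations.

In our notation, the curvature integral of [14, 17] is $\int\sqrt{\theta(t)}\,dt$.

**Corollary 5.3.** *The whole central path satisfies $\int_{-\infty}^\infty\sqrt{\theta(t)}\,dt=\mathcal O(\Psi_A)$.*

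*Proof.* Assume that $m=r$. By Lemma 4.2 and (4.4), the set where $\theta\ge e^{-\ell_0}$ contributes $\mathcal O(\Psi_A)$. For $\ell=2^\nu\ell_0$, the set where $e^{-2\ell}\le\theta<e^{-\ell}$ contributes $\mathcal O(\ell e^{-\ell/2}K(\ell_0))$, again by Lemma 4.2. These contributions sum to $\mathcal O(K(\ell_0))=\mathcal O(\Psi_A)$. ∎

Monteiro and Tsuchiya [13, section 6] conjectured that (1.3) holds for every primal-dual method that achieves the gap reduction (2.12) of their paper. In our notation this reduction is

$$\frac{\mu(w^{k+1})}{\mu(w^k)}\le\min\Big\{1-\sqrt{\frac\beta n},\ \frac{\sqrt n\,\varepsilon(w^k)}\beta\Big\},\qquad\varepsilon(w)\equiv\max_i\sqrt{v_i}\min\{|p_i|,|q_i|\}.\tag{5.1}$$

We confirm the conjecture, with a smaller bound, for methods whose iterates lie in $\mathcal N(\beta)$.

**Corollary 5.4.** *Any sequence in $\mathcal N(\beta)$ that satisfies (5.1) divides the gap by at least $e^\Lambda$ within*

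$$\mathcal O\Big((n+r^2)\Big[\log\Big(1+\frac\Lambda{n+r^2}\Big)+\sqrt n\log(\bar\chi_A^*+n)\Big]\Big)$$

*steps.*

*Proof.* Condition (5.1) is symmetric in $x$ and $s$, so we may assume that $m=r$. Since $\max\{|p_i|,|q_i|\}\ge1/2$, we have $\varepsilon(w)\le3\theta(w)$. Thus (5.1) gives $\theta(w^k)\ge\beta e^{-h_k}/(3\sqrt n)$, and (4.5) still holds.

Steps with $h_k>\ell_0$ are counted as before. The others cover a set of measure $\mathcal O(\ell_0K(\ell_0))$, and each has $h_k\ge\sqrt{\beta/n}$. Their number is therefore $\mathcal O(\sqrt n\,\ell_0K(\ell_0))$. Now apply Proposition 2.1(b). ∎

### 5.3. A lower bound

For fixed $A$ with $m\le\sqrt n$, bound (2.6) is $\mathcal O(n\log\Lambda)$ once $\Lambda$ is large. This order is attained.

**Theorem 5.5.** *Let $n\ge4$ and $1\le m\le n/2$. There is an $m\times n$ matrix $A$ with entries in $\{0,1\}$ and $\bar\chi_A\le\sqrt n$ that has the following property. For every $\Lambda\ge(24n)^2$, there are $b,c$ such that A.1 and A.2 hold and the MTY P-C algorithm, started at any $w^0\in\mathcal N(\beta)$ with $\mu_0=1$, needs at least $(n/16)\log_2\Lambda$ iterations to reach the gap $\eta=e^{-\Lambda}$.*

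*Proof.* Put $n'=n-m+1$ and $G=e^{\Lambda/(n'-2)}$. Take the constraints

$$x_1+\dots+x_{n'}=1,\qquad x_i=1\quad(i>n'),$$

with costs $c_i=G^{1-i}$ for $i<n'$ and $c_i=0$ otherwise. Assumptions A.1 and A.2 hold, $\bar\chi_A=\sqrt{n'}$, $c_1=1$, and $c_{n'-1}=\eta$.

Let $w\in\mathcal N(\beta)$ have gap $\mu$, and put $\sigma=s_{n'}$. Then $s_i=c_i+\sigma$ for $i\le n'$. Moreover, $\mu/2\le x_{n'}\sigma\le\sigma\le x^Ts=n\mu$. Formula (3.2) gives

$$q_i=\frac{1/s_i}{\sum_{j\le n'}x_j/s_j}\ge\frac\sigma{s_i}\qquad(i\le n').\tag{5.2}$$

Fix $i<n'$. After the predictor step, the $i$th primal variable is

$$x_i(1-\alpha+\alpha q_i)\ge x_i\sigma/s_i\ge\mu^2/(4s_i^2),$$

and the $i$th dual slack is at least $c_i$. Their product is at most $\frac32\mu^+$, where $\mu^+$ is the next gap. Hence

$$\frac{\mu^+}{c_i}\ge\frac{\mu^2}{6(c_i+n\mu)^2}.$$

For $\zeta\equiv\min\{\mu/c_i,1/n\}$ and its next value $\zeta^+$, this implies

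$$\zeta^+\ge\zeta^2/24.\tag{5.3}$$

So $\log(24/\zeta)$ at most doubles in one iteration.

Now let $i\le n'-2$. The quantity $\log(24/\zeta)$ equals $\log(24n)$ while $\mu\ge c_i$, and it exceeds $\log G\ge\Lambda/n$ once $\mu\le c_{i+1}$. The number of iterates with $c_{i+1}<\mu<c_i$ is therefore at least

$$\log_2\frac{\Lambda}{2n\log(24n)}\ge\frac14\log_2\Lambda,$$

where we used $2n\log(24n)\le(24n)^{3/2}\le\Lambda^{3/4}$. There are $n'-2\ge n/4$ such indices $i$, and the corresponding ranges of $\mu$ are disjoint. ∎

The finite termination procedure of [13] does not remove the dependence on $\Lambda$ in this example. It imposes $s_i=0$ whenever $q_i\ge1/2$. While $\mu\ge2\eta$, (5.2) shows that it imposes this for both $n'-1$ and $n'$, which is infeasible. By (5.3) with $i=1$, the number of such iterates tends to infinity with $\Lambda$. Thus no bound in terms of $A$ alone is possible, which answers a question in [13, section 6]. We claim no priority for this elementary qualitative observation.

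## 6. Concluding remarks

We have bounded the iteration count of the MTY P-C algorithm by covering, at each resolution $\ell\ge\ell_0$, the times at which its steps can be short. The cover has $\mathcal O(n+r^2\omega_A(\ell))$ intervals. This estimate takes the place of the $\mathcal O(n^2)$ crossover events behind (1.3), and it depends on the number of scales in $A$ rather than on their range.

Theorem 5.5 shows that the summand $n$ in the coefficient $n+r^2$ is necessary. It does not address the summand $r^2$, and we do not claim that $\Psi_A$ has the best possible dependence on $n$ and $r$. It would also be of interest to know whether Lemma 4.2 remains true when the scale number is defined by the sets $\Gamma_{ij}$ instead of $\Gamma^{(2)}_{ij}$.
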